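# A Transport–Gating Theory of SARSA: The Exact Discount Threshold for Convergence under Softmax Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

SARSA evaluates a policy that is itself computed from the current value estimates. It converges when this policy is frozen, but the range in which it converges under softmax exploration at a fixed temperature has been unknown, even for lookup tables. We determine this range by splitting the SARSA backup into **value transport** and **policy gating**, following a recent analysis of self-attention by Do and Thai. At any fixed temperature, tabular softmax SARSA converges on every Markov decision process with $m$ actions and discount factor $\gamma$ if and only if

$$(m-1)\,\frac{1+\gamma}{1-\gamma}\;\le\; e^{2/\gamma}.$$

The threshold is about $0.834$ for two actions and $0.703$ for four. Above it, there is a process with a unique SARSA fixed point on which both the values and the policy almost surely fail to converge, from every initialization and under all standard polynomial step sizes. Approximating a fixed point becomes PPAD-hard at the same threshold. The theory covers every smooth, shift-invariant exploration rule with full support. In this class, the classical non-expansion condition is necessary, as well as sufficient, for convergence at all discount factors.

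## 1 Introduction

An agent that keeps exploring should account for its own exploration when it values an action. A path along a cliff, for example, is attractive only to an agent that never takes a random step. SARSA [2] handles this by learning the values of the policy it actually follows. A common choice of policy is Boltzmann, or softmax, exploration, which selects actions with probabilities that grow exponentially in their estimated values. The values then determine the policy, and the policy determines the targets from which the values are learned.

Earlier work gives conditions under which this feedback is harmless. Convergence holds if the backup is a non-expansion [3], or if the policy depends weakly enough on the values [7–9]. The Boltzmann backup is not a non-expansion [5], and Singh, Jaakkola, Littman and Szepesvári [4] conjectured that their theorem for persistent exploration does not extend to it. Asadi and Littman [6] supported this with a simulation at a constant step size. These results do not locate the boundary of convergence. We therefore ask: ***For which discount factors and exploration rules is tabular SARSA guaranteed to converge?***

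Our approach comes from Do and Thai [1]. They treat attention as a state-dependent mixture, and they show that the response of the mixture weights can make a perturbation grow although it shrinks when the weights are frozen. They call this a *gating-induced regime switch*. The SARSA backup is also such a mixture, with actions in place of tokens. We compute exactly when its gating term can overcome discounting. We then show that any such local switch, however weak, can be turned into a global failure of learning.

Our contributions are the following.

- We compute the exact maximum-norm Lipschitz constant of the Boltzmann backup. It depends on the number of actions but not on the temperature.
- For any smooth exploration rule whose backup has Lipschitz constant $L$, we prove that SARSA converges if $\gamma L<1$ and can fail with probability one if $\gamma L>1$. For analytic rules, including softmax, it also converges if $\gamma L=1$.
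- We prove that the same threshold separates efficient approximation of a fixed point from PPAD-hardness.

## 2 Related Work

**Convergence of SARSA.** Littman and Szepesvári [3] treat non-expansive backups. Singh et al. [4] treat rank-based exploration and exploration that becomes greedy in the limit. Results for Lipschitz policies [7–9] need a small Lipschitz constant, which for softmax means a high temperature. Zhang et al. [10] describe large Lipschitz constants as an open problem and prove convergence to a region. Oscillation caused by function approximation is classical [11]. Our examples use no approximation.

**The Boltzmann backup.** The closest work is Asadi and Littman [6]. At $\gamma=0.98$ they find multiple fixed points numerically and observe SARSA moving between them at the constant step size $0.1$. This leaves open whether decreasing step sizes always lead to one of the fixed points. Other analyses bound the limiting error of Boltzmann updates without proving convergence [12, 13]. The Lipschitz bounds in [14, 15] concern the softmax probabilities and scale with the inverse temperature. Ours concerns the resulting average of the values.

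**Stochastic approximation and feedback loops.** Once $L$ is known, convergence for $\gamma L<1$ follows from the classical contraction argument [3, 16]. Avoidance of unstable equilibria goes back to Pemantle [17] and Brandière and Duflo [18]. We prove the version needed here, using the Poisson equation [19] and a Lyapunov–Perron estimate. The instability of long negative-feedback loops is familiar from biochemical control [20].

**Positioning: from a local switch to a global threshold.** We take the decomposition and the notion of a regime switch from [1], which studies a single attention operating point in a quadratic metric. We do not use its theorems. The new ingredients are the exact Boltzmann constant and a construction that converts every strict switch into non-convergence and computational hardness.

## 3 Problem Setting

Consider a finite Markov decision process (MDP) with $m\ge2$ actions and discount factor $\gamma\in(0,1)$. For a state–action pair $x$, the reward is $r(x)$ and the next state has law $P(\cdot\mid x)$.

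An *exploration rule* is a $C^1$ map $\pi$ from $\mathbb R^m$ to strictly positive probability vectors such that $\pi(q+c\mathbf 1)=\pi(q)$ for all $c\in\mathbb R$. The Boltzmann rule is $\pi_a(q)\propto e^{\beta q_a}$, where $\beta>0$.

SARSA starts from a table $Q_0$ and a pair $X_0$. It draws $X_{t+1}$ from $K_{Q_t}(X_t,\cdot)$, where

$$K_Q\big(x,(s,a)\big)=P(s\mid x)\,\pi_a(Q(s,\cdot)),$$

and updates one entry:

$$Q_{t+1}(X_t)=Q_t(X_t)+\alpha_t\big[r(X_t)+\gamma Q_t(X_{t+1})-Q_t(X_t)\big].$$

Step sizes $\alpha_t\in[0,1]$ are *admissible* if they are determined by the history up to $X_t$ and, almost surely, $\sum_t\alpha_t^2<\infty$ and $\sum_{t:X_t=x}\alpha_t=\infty$ for every $x$. They are *standard* if

$$\alpha_t=c\,(t+1)^{-\kappa}\qquad\text{or}\qquad \alpha_t=c\,N_t(X_t)^{-\kappa},$$

where $c\in(0,1]$, $\kappa\in(\frac12,1]$ and $N_t(x)=\#\{k\le t:X_k=x\}$.

The iterates stay in the cube $\|Q\|_\infty\le\max\{\|Q_0\|_\infty,\|r\|_\infty/(1-\gamma)\}$. If all transition probabilities are positive, the entries of $K_Q$ are at least some $p_0>0$ on this cube. Standard step sizes are then admissible, by the conditional Borel–Cantelli lemma.

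Define the *backup* $B$ and the *SARSA operator* $T$ by

$$B(q)=\sum_a\pi_a(q)\,q_a,\qquad (TQ)(x)=r(x)+\gamma\sum_sP(s\mid x)\,B(Q(s,\cdot)).$$

We have $B(q+c\mathbf 1)=B(q)+c$ and $|B(q)|\le\|q\|_\infty$. If the weights $\pi_a$ were frozen, $T$ would be a $\gamma$-contraction. Our question thus takes the following form.

> *When can the response of the policy undo the contraction supplied by discounting, and does this prevent learning from converging?*

## 4 Mechanism of Value-Dependent Exploration

### 4.1 Transport and Gating in the SARSA Backup

Since $\sum_a\nabla\pi_a=0$, the product rule gives

$$\nabla B(q)=\underbrace{\pi(q)}_{\text{value transport}}+\underbrace{\sum_a\big(q_a-B(q)\big)\nabla\pi_a(q)}_{\text{policy gating}}.\tag{1}$$

Transport is a probability vector. The entries of the gating term sum to zero, and this term vanishes when all action values agree. We define the *gain* of the rule as

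$$L=\sup_q\|\nabla B(q)\|_1\in[1,\infty].$$

It is the Lipschitz constant of $B$ in the maximum norm. The entries of $\nabla B$ sum to one, so $L=1$ exactly when $B$ is nondecreasing in every coordinate.

### 4.2 Exact Gain of Boltzmann Gating

**Proposition 1 (Boltzmann Gain).** *For every $\beta>0$, the Boltzmann rule has gain $L=1/\gamma_m$, where $\gamma_m\in(0,1)$ is the unique solution of*

$$(m-1)\frac{1+\gamma_m}{1-\gamma_m}=e^{2/\gamma_m}.$$

*The supremum is attained when one action value exceeds each of the others by $2/(\beta\gamma_m)$.*

The proof is in Appendix A.

> **Insight.** Raising the value of a poor action makes that action more likely, and this can lower the average. A perturbation that raises the best action and lowers the poor ones therefore gains through both pathways. The temperature sets the gap at which the effect is strongest, but not its strength.

## 5 Theory of Gating-Induced Non-Convergence

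### 5.1 Convergence without Switching

**Theorem 1 (Convergence).** *Suppose that $\gamma L<1$, or that $\gamma L=1$ and $\pi$ is real-analytic. On every finite MDP, $T$ has a unique fixed point, and SARSA with admissible step sizes converges to it almost surely.*

In the boundary case, $T$ need not be a uniform contraction. Analyticity nevertheless forces it to reduce every nonzero distance. Appendix B contains the proof.

### 5.2 From a Local Switch to an Unstable Fixed Point

The inequality $\gamma L>1$ says only that one backup can enlarge one perturbation. To repeat this enlargement, we create pairs of states and store a signal in the difference between their values.

**Proposition 2 (Network Realization).** *Suppose $\gamma L>1$. There are an odd $C^1$ function $\varphi$ and a number $y_*>0$ such that $\varphi$ is increasing on $[-y_*,y_*]$ and*

$$\varphi'(0)>1,\qquad \varphi(y)>y\ \text{ for }0<y<y_*,\qquad \varphi(y_*)=y_*.$$

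*Moreover, let $b\in\mathbb R^n$, and let $w\in\mathbb R^{n\times n}$ satisfy $\sum_j|w_{ij}|\le1$ for every $i$. There are an MDP with $2n$ states and positive transition probabilities, and a map $Q\mapsto y(Q)\in\mathbb R^n$, such that for all $Q$,*

$$y_i(TQ)=\varphi\Big(b_i+\sum_jw_{ij}\,y_j(Q)\Big).\tag{2}$$

SARSA updates different entries at different rates, and stability depends on these rates. Let $\mu(Q)$ be the stationary law of $K_Q$. At a fixed point $Q^*$, set

$$H_\zeta=\operatorname{diag}\big(\mu(Q^*)^{1-\zeta}\big)\,\big(DT(Q^*)-I\big).$$

This is the linearized mean update, with $\zeta=0$ for time-based steps and $\zeta=\kappa$ for count-based steps. Removing gating replaces $DT(Q^*)$ by $\gamma K_{Q^*}$. Gershgorin's theorem then places all eigenvalues in the open left half-plane.

**Definition 1 (Switched Fixed Point).** A fixed point is *switched* if, for every $\zeta\in[0,1]$, the matrix $H_\zeta$ has an eigenvalue with positive real part.

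**Proposition 3 (A Unique, Switched Fixed Point).** *If $\gamma L>1$, there is an MDP with positive transition probabilities, and with rewards depending only on the action, for which $T$ has exactly one fixed point. This fixed point is switched and is not a constant table.*

Both propositions are proved in Appendix C.

### 5.3 The Exact Convergence Threshold

**Theorem 2 (Almost-Sure Non-Convergence).** *Suppose $\gamma L>1$, and consider the MDP of Proposition 3. For every initialization and every standard step-size schedule, with probability one, neither $Q_t$ nor the policy $(\pi(Q_t(s,\cdot)))_s$ converges.*

Any limit would have to be the unique fixed point, and the sampling noise of SARSA prevents convergence to it. The full argument is in Appendix D. Combining Theorems 1 and 2 with Proposition 1 answers our question.

**Corollary 1 (Exact Threshold).**

1. *For every $\beta>0$, Boltzmann SARSA converges almost surely on all finite $m$-action MDPs, under all admissible step sizes, if and only if $\gamma\le\gamma_m$.*
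2. *An exploration rule has this guarantee for every $\gamma<1$ if and only if its backup is a non-expansion.*

> **Insight.** The counterexample is a bandit problem with irrelevant state labels, since rewards do not depend on the state. Estimation errors do depend on the state. Gating amplifies these errors along a ring of states, and they return with the opposite sign.

### 5.4 The Same Threshold for Computation

**Theorem 3 (Computational Threshold).** *Fix $\pi$ and $\gamma$. Given an MDP with rational data and $\|r\|_\infty\le R$, consider finding $Q$ with $\|TQ-Q\|_\infty\le\varepsilon$.*

1. *If $\gamma L\le1$, then $O(k\log k)$ evaluations of $T$ suffice, where $k=2+R/((1-\gamma)\varepsilon)$.*
2. *If $\gamma L>1$, the problem is PPAD-hard for some constants $R,\varepsilon>0$.*

The proof, in Appendix E, builds logic gates from (2).

## 6 Worked Examples

**Boltzmann exploration.** Proposition 1 gives $\gamma_m\sim2/\log m$ and the following rounded values.

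| Actions $m$ | 2 | 3 | 4 | 10 | 18 | 100 |
|---|---|---|---|---|---|---|
| Threshold $\gamma_m$ | 0.834 | 0.753 | 0.703 | 0.572 | 0.506 | 0.372 |

The counterexample can be chosen with reward range $2/(\beta\gamma_m)$ (Appendix C.2). Hence the threshold is also exact for rewards in $[0,1]$ once $\beta\ge2/\gamma_m$, which is about $2.4$ for two actions. Small $\beta$ requires large rewards, in agreement with the high-temperature guarantees [7–9].

**Power-law exploration.** For $s>0$, let $\pi_a(q)=(\lambda-\beta q_a)^{-s}$, where $\lambda>\beta\max_aq_a$ normalizes the probabilities. Implicit differentiation gives $\partial_a\lambda=\beta\hat\pi_a$, where $\hat\pi$ is the probability vector proportional to $\pi^{1+1/s}$. Since $\beta B=\lambda-\sum_a(\lambda-\beta q_a)^{1-s}$, we obtain

$$\nabla B=s\,\hat\pi+(1-s)\,\pi .$$

This is nonnegative for $s\le1$. For $s>1$, its $a$-th entry is negative when $\pi_a$ is small. SARSA is therefore guaranteed to converge at all discount factors exactly when $s\le1$. This includes log-barrier exploration, which is the case $s=1$.

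## 7 Conclusion

The product $\gamma L$ governs both the convergence of tabular SARSA and the complexity of approximating its fixed point. For softmax exploration, the resulting threshold has a closed form and lies below commonly used discount factors. We have not described the limit set in the non-convergent case or minimized the number of states. Convergence at $\gamma L=1$ for non-analytic rules also remains open.

---

# Supplementary Material

## A EXACT GAIN OF THE BOLTZMANN BACKUP

**Proof of Proposition 1.** Since $B_\beta(q)=B_1(\beta q)/\beta$, we may take $\beta=1$. Equation (1) becomes $\partial_aB=\pi_a(1+q_a-B)$. These entries sum to one, so

$$\|\nabla B\|_1=\max_{S\subseteq\{1,\dots,m\}}\Big(1-2\sum_{a\in S}\partial_aB\Big).$$

The empty and full sets give $1$ and $-1$. For any other $S$, put $p=\sum_{a\in S}\pi_a$. Let $h_S$ and $h_{S^c}$ be the entropies of $\pi$ conditioned on $S$ and on its complement.

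Shift $q$ so that $q_a=\log\pi_a$. The conditional means of $q$ on the two sets are $\log p-h_S$ and $\log(1-p)-h_{S^c}$. Therefore

$$1-2\sum_{a\in S}\partial_aB=1-2p+2p(1-p)\Big(\log\frac{1-p}{p}+h_S-h_{S^c}\Big).$$

For each $p$, the maximum of $h_S-h_{S^c}$ is $2\tau:=\log(m-1)$. It is attained when $S$ consists of $m-1$ equally likely actions. Substituting $1-2p=\tanh x$, we must maximize

$$f(x)=\tanh x+(x+\tau)\operatorname{sech}^2x .$$

We have $f(|x|)\ge f(x)$ and $f'(x)=2\operatorname{sech}^2x\,[1-(x+\tau)\tanh x]$. The maximum is thus at the unique $x_m>0$ with $x_m+\tau=\coth x_m$, and

$$L=f(x_m)=\tanh x_m+\coth x_m\,(1-\tanh^2x_m)=\coth x_m>1 .$$

With $\gamma_m=\tanh x_m$, the equation for $x_m$ reads $\operatorname{artanh}\gamma_m+\tau=1/\gamma_m$, which is the stated equation. The gap at the maximizer is $\log\frac{(m-1)(1-p)}{p}=2x_m+2\tau=2/\gamma_m$. ∎

## B CONVERGENCE WITHOUT SWITCHING

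Let $\xi_{t+1}=r(X_t)+\gamma Q_t(X_{t+1})-(TQ_t)(X_t)$. These are bounded martingale differences.

**Lemma 1 (Tracking).** *With admissible step sizes, almost surely, for every $x$,*

$$\liminf_t(TQ_t)(x)\le\liminf_tQ_t(x)\le\limsup_tQ_t(x)\le\limsup_t(TQ_t)(x).$$

*Proof.* Put $\alpha_t^x=\alpha_t\mathbf 1\{X_t=x\}$. The series $\sum_t\alpha_t^x\xi_{t+1}$ converges almost surely, because its conditional variances are summable. Let $E_t\to0$ be its tail from index $t$. Then $u_t=Q_t(x)+E_t$ satisfies

$$u_{t+1}=(1-\alpha_t^x)u_t+\alpha_t^x\big[(TQ_t)(x)+E_t\big].$$

Since $\sum_t\alpha_t^x=\infty$, the weight of any fixed initial segment in this running average tends to zero. The claim follows. ∎

**Proof of Theorem 1.** We first show that $\|TQ-TQ'\|_\infty<\|Q-Q'\|_\infty$ whenever $Q\ne Q'$. This is immediate if $\gamma L<1$.

Let $\gamma L=1$, and suppose $|B(q)-B(q')|=L\|q-q'\|_\infty>0$. Then $B$ is affine on the segment from $q$ to $q'$, with slope $\pm L$ per unit of maximum norm. By analyticity it is affine on the whole line. Since $L=1/\gamma>1$, this contradicts $|B(q)|\le\|q\|_\infty$. The strict inequality for $T$ follows.

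The map $T$ preserves the cube of radius $\|r\|_\infty/(1-\gamma)$. Brouwer's theorem gives a fixed point $Q^*$, and strictness makes it unique. Let $D=\limsup_t\|Q_t-Q^*\|_\infty$. Lemma 1 and continuity give

$$D\le\max_{\|Q-Q^*\|_\infty\le D}\|TQ-Q^*\|_\infty .$$

If $D>0$, the right side is smaller than $D$ by compactness. Hence $D=0$. ∎

## C CONSTRUCTION OF A SWITCHED FIXED POINT

### C.1 Proof of Proposition 2

**The function $\varphi$.** Choose $q^0$ and $\sigma\in\{\pm1\}^m$ with $\langle\nabla B(q^0),\sigma\rangle>1/\gamma$. Put $F(x)=B(q^0+x\sigma)$. Since $|F(x)|\le|x|+\|q^0\|_\infty$, the component of $\{F'>1/\gamma\}$ containing $0$ is a bounded interval. At its endpoints, $F'=1/\gamma$.

Let $x_0$ maximize $F'$ on this interval, and let $\bar y>0$ be its distance to the nearer endpoint. Set

$$q^*=q^0+x_0\sigma,\qquad \Lambda=F'(x_0),\qquad f(y)=\tfrac12\big[B(q^*+y\sigma)-B(q^*-y\sigma)\big].$$

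On $[0,\bar y]$ we have $0<f'\le\Lambda=f'(0)$, and $f'(\bar y)<\Lambda$. Hence $f(\bar y)<\Lambda\bar y$. We can therefore choose $\theta$, with $\theta/\gamma$ rational, such that

$$1/\Lambda<\theta<\min\{\gamma,\ \bar y/f(\bar y)\}.$$

Let $\varphi=\theta f$. Then $\varphi'(0)>1$ and $\varphi(\bar y)<\bar y$. The least positive fixed point $y_*$ of $\varphi$ has the required properties. Also, $q^*$ is not constant, since (1) gives $\|\nabla B\|_1=1<\Lambda$ at constant vectors.

**The MDP.** Choose a stochastic matrix $\bar w$ with $\bar w_{ij}\ge|w_{ij}|$, and let $p_{ij}=\frac\theta\gamma\bar w_{ij}+(1-\frac\theta\gamma)\frac1n$. The states are $(i,z)$ with $1\le i\le n$ and $z=\pm1$. Define

$$P\big((j,z')\mid(i,z),a\big)=\tfrac12\Big(p_{ij}+\tfrac\theta\gamma\,w_{ij}\,\sigma_a\,zz'\Big),$$

$$r\big((i,z),a\big)=q_a^*-\gamma B(q^*)+z\,\sigma_a\,b_i .$$

The transition probabilities are positive and sum to one. Given $Q$, write $V(i,z)=B(Q((i,z),\cdot))$ and

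$$y_i=\tfrac\theta2\big[V(i,1)-V(i,-1)\big],\qquad u_i=\gamma\sum_jp_{ij}\frac{V(j,1)+V(j,-1)}2-\gamma B(q^*).$$

Substitution into the definition of $T$ gives

$$(TQ)\big((i,z),\cdot\big)=q^*+u_i\mathbf 1+z\,\big(b_i+(wy)_i\big)\,\sigma.\tag{3}$$

Apply $B$ and subtract the cases $z=1$ and $z=-1$. The shift $u_i$ cancels, which proves (2). ∎

### C.2 Proof of Proposition 3

Take $b=0$, so that rewards depend only on the action. Put $\bar Q=\|r\|_\infty/(1-\gamma)>0$ and $c_0=\min\{1,y_*/\bar Q\}$. Neither depends on $n$. Let the only nonzero weights be

$$w_{i,i+1}=1\quad(1\le i<n),\qquad w_{n,1}=-c_0,$$

and let $\bar w$ be the corresponding cyclic permutation matrix. We choose $n$ below.

**Uniqueness.** By (3), the table $Q^*(s,\cdot)\equiv q^*$ is a fixed point. Any fixed point $Q$ satisfies $\|Q\|_\infty\le\bar Q$, so $|c_0y_1|\le y_*$. Going around the ring in (2) gives

$$y_1=\varphi^{\circ n}(-c_0y_1).$$

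The function $\varphi$ maps $[-y_*,y_*]$ into itself and preserves signs there. Hence $y_1=0$, and then $y=0$. Equation (3) now gives $Q((i,z),\cdot)=q^*+u_i\mathbf 1$ and $u=\gamma pu$. Thus $u=0$ and $Q=Q^*$.

**Instability.** The matrix $p$ is doubly stochastic, and so is the state transition matrix under $Q^*$. Therefore $\mu(Q^*)(s,a)=\pi_a(q^*)/(2n)$. Put $D_a=\pi_a(q^*)^{1-\zeta}$ and

$$\chi_\zeta(\lambda)=\theta\sum_a\sigma_a\,\partial_aB(q^*)\,\frac{D_a}{\lambda+D_a}.$$

We have $\chi_\zeta(0)=\theta\Lambda>1$ and $\chi_\zeta(\lambda)\to0$ as $\lambda\to\infty$. Thus $\chi_\zeta-1$ has a positive real zero. Surround it by a circle in the right half-plane on which $\chi_\zeta\ne1$. By Rouché's theorem, $\chi_{\zeta'}-\omega$ has a zero inside this circle for all $(\zeta',\omega)$ near $(\zeta,1)$.

By compactness of $[0,1]$, there is a neighborhood of $1$ in $\mathbb C$ on which every value is taken by every $\chi_\zeta$ in the open right half-plane. Choose $n\ge2$ so large that $\omega=c_0^{-1/n}\exp(\sqrt{-1}\,\pi/n)$ lies in this neighborhood.

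Fix $\zeta$, and choose $\lambda$ with $\operatorname{Re}\lambda>0$ and $\chi_\zeta(\lambda)=\omega$. The vector $d_i=\omega^{-i}$ satisfies $wd=\omega^{-1}d$, because $\omega^{-n}=-c_0$. Define

$$v\big((i,z),a\big)=z\,d_i\,\sigma_a\,\frac{D_a}{\lambda+D_a}.$$

Then

$$(DT(Q^*)v)\big((i,z),a\big)=z\,\sigma_a\,(wd)_i\,\chi_\zeta(\lambda)=z\,\sigma_a\,d_i .$$

Subtracting $v$ and multiplying by $D_a$ gives $\lambda v$. Hence $H_\zeta v=(2n)^{\zeta-1}\lambda v$, and $Q^*$ is switched. ∎

For the Boltzmann rule, we may take $q^0$ to be the maximizer in Proposition 1 and $x_0=0$. The rewards then have range $2/(\beta\gamma_m)$. Adding a constant to all rewards only shifts the tables.

## D ALMOST-SURE NON-CONVERGENCE

By Lemma 1, any limit of $Q_t$ is a fixed point of $T$. If the policy converges to $\bar\pi$, then $TQ_t=T^{\bar\pi}Q_t+o(1)$, where $T^{\bar\pi}$ is the $\gamma$-contractive evaluation operator of $\bar\pi$. Lemma 1 then shows, path by path, that $Q_t$ converges to the fixed point of $T^{\bar\pi}$. Theorem 2 therefore reduces to

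$$\mathbb P(Q_t\to Q^*)=0.\tag{4}$$

We prove (4) by showing that two independent continuations of a run cannot both be very likely to remain near $Q^*$.

### D.1 A Deterministic Estimate

Fix the schedule. Write $a_k=c(k+1)^{-\kappa}$ and $H=H_\zeta$. Choose $\ell\ne0$ with $\ell^\top H=\lambda\ell^\top$ and $\operatorname{Re}\lambda>0$. Choose $\rho\in(0,\operatorname{Re}\lambda)$ different from the real part of every eigenvalue of $H$.

For a starting time $t$ and $z\in\{\rho,\lambda\}$, define

$$\psi_k^z=\prod_{j=t}^{k-1}(1+za_j)^{-1},\qquad \|w\|_z=\sup_{l\ge t}\Big|\sum_{k=t}^la_k\psi_{k+1}^z\,w_k\Big| .$$

Here $|\cdot|$ is the Euclidean norm. We have $|\psi_k^\lambda|\le\psi_k^\rho$ and, by telescoping, $\sum_{k\ge t}a_k\psi_{k+1}^\rho=1/\rho$. Constants $C,c_1,c_2,\dots$ below do not depend on $t$, $\epsilon$ or $\delta$.

**Lemma 2.** *Let $t$ be sufficiently large and $\epsilon$ sufficiently small. Suppose that $(\Delta_k)_{k\ge t}$ is bounded, $\Delta_t=0$, and*

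$$\Delta_{k+1}=(I+a_kH)\Delta_k+a_k(f_k+w_k),\qquad |f_k|\le\epsilon\max_{t\le j\le k}|\Delta_j| .$$

*Then $\big|\sum_{k\ge t}a_k\psi_{k+1}^\lambda\,\ell^\top w_k\big|\le C\epsilon\|w\|_\rho$.*

*Proof.* We may assume $W=\|w\|_\rho<\infty$. Put

$$Z=\sup_k\psi_k^\rho|\Delta_k|,\qquad A=H-\rho I,\qquad b_k=\frac{a_k}{1+\rho a_k},\qquad S_k=\sum_{j=t}^{k-1}a_j\psi_{j+1}^\rho w_j .$$

Since $\psi^\rho$ decreases, $\psi_k^\rho|f_k|\le\epsilon Z$. The bounded sequence $Y_k=\psi_k^\rho\Delta_k-S_k$ satisfies $Y_t=0$ and

$$Y_{k+1}=(I+b_kA)Y_k+b_k\big(AS_k+\psi_k^\rho f_k\big).$$

The matrix $A$ has no eigenvalue on the imaginary axis. Split $Y=Y^-+Y^+$ along its stable and unstable subspaces. Lyapunov's theorem gives inner products in which $A$ is negative definite on the first and positive definite on the second. In these norms, for large $t$,

$$|Y_{k+1}^-|\le(1-c_1b_k)|Y_k^-|+Cb_k(W+\epsilon Z),$$

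$$|Y_{k+1}^+|\ge(1+c_1b_k)|Y_k^+|-Cb_k(W+\epsilon Z).$$

Both components are at most $C(W+\epsilon Z)/c_1$. For $Y^-$ this follows by induction. If $Y^+$ ever exceeded this bound, it would be unbounded, since $\sum b_k=\infty$. Thus $Z\le W+C(W+\epsilon Z)$, and $Z\le CW$ for small $\epsilon$.

Next, multiply the recursion for $\Delta$ by $\psi_{k+1}^\lambda\ell^\top$ and sum. The terms containing $\Delta$ telescope to zero. The sum in the statement therefore equals $-\sum_ka_k\psi_{k+1}^\lambda\ell^\top f_k$, whose modulus is at most

$$|\ell|\,\epsilon Z\sum_{k\ge t}\frac{a_k|\psi_{k+1}^\lambda|}{\psi_k^\rho}\le\frac{|\ell|\,\epsilon Z}{\operatorname{Re}\lambda-\rho}.$$

The last step follows by telescoping the products $\prod_{j=t}^{k-1}\frac{1+\rho a_j}{1+a_j\operatorname{Re}\lambda}$. ∎

### D.2 Proof of Theorem 2

Suppose that (4) fails. Let $\mathbf e_k$ be the indicator vector of $X_k$, and write $\nu_k=N_k/(k+1)$ and $\mu^*=\mu(Q^*)$. Then $\alpha_k=a_k\nu_k(X_k)^{-\zeta}$. Products and powers of vectors are taken entrywise.

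**Two continuations.** The vectors $\eta_{k+1}=\mathbf e_{k+1}-K_{Q_k}^\top\mathbf e_k$ are bounded martingale differences, so their averages tend to zero. On $\{Q_k\to Q^*\}$ this gives $\nu_k-K_{Q^*}^\top\nu_k\to0$, and hence $\nu_k\to\mu^*$.

Fix a small $\delta>0$. By Lévy's zero–one law, there are arbitrarily large $t$ and histories up to $t$ given which the event

$$\Omega=\{|Q_k-Q^*|+|\nu_k-\mu^*|\le\delta\text{ for all }k\ge t\}$$

has probability at least $1-\delta^2$. Condition on such a history.

From time $t$ on, replace the step size by $a_kg_k(X_k)$, where $g_k=g(\nu_k)$ and $g(\nu)=\max(\nu,\mu^*/2)^{-\zeta}$. The run is unchanged until $\Omega$ fails, so $\mathbb P(\Omega)$ is unchanged. The iterates remain in the same cube, and now

$$|Q_{k+1}-Q_k|+|\nu_{k+1}-\nu_k|\le Ca_k$$

on every path. Run two independent copies of this continuation, and mark the second with primes. Set $\Delta_k=Q_k-Q_k'$ and $G=\Omega\cap\Omega'$. Then $\mathbb P(G)\ge1-2\delta^2$.

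Put $h_k=TQ_k-Q_k$, $\mathbf d_k=\mathbf e_k-\mu(Q_k)$ and $\Psi(Q,\nu)=g(\nu)\mu(Q)(TQ-Q)$. The update is

$$Q_{k+1}-Q_k=a_k\big[\Psi(Q_k,\nu_k)+g_kh_k\mathbf d_k+g_k\mathbf e_k\xi_{k+1}\big].\tag{5}$$

**Dependence along the trajectory.** Since $K_Q\ge p_0$, the maps $\mu(Q)$ and $\mathcal R(Q)=(I-K_Q^\top+\mu(Q)\mathbf 1^\top)^{-1}$ are $C^1$ on the cube. A direct calculation gives

$$\mathbf d_k=\mathcal R(Q_k)\,(\eta_{k+1}+\mathbf e_k-\mathbf e_{k+1}).$$

Let $\Gamma_j$ be bounded adapted matrices. Doob's inequality for the first term and summation by parts for the other two yield

$$\mathbb E\max_{t\le l\le k}\Big|\sum_{j=t}^l\Gamma_j\mathbf d_j\Big|\le C\Big(\sum_{j=t}^k\mathbb E\|\Gamma_j\|^2\Big)^{1/2}+C\,\mathbb E\Big[\|\Gamma_t\|+\sum_{j=t}^{k-1}\big(\|\Gamma_{j+1}-\Gamma_j\|+a_j\|\Gamma_j\|\big)\Big].\tag{6}$$

We use (6) twice. With $\Gamma_j=I$, its right side is at most $C\sqrt{k+1}$. Hence $U_k=\frac1{k+1}\sum_{j=t}^k(\mathbf d_j-\mathbf d_j')$ satisfies

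$$\mathbb E|U_k|\le C\sqrt{a_t},\qquad |\nu_k-\nu_k'|\le C\max_{t\le j\le k}|\Delta_j|+|U_k|.\tag{7}$$

Next take $\Gamma_j=a_j\psi_{j+1}^z\operatorname{diag}(g_jh_j)$. We have $\mathbb E|h_j|^2\le C\delta^2$, because $|h_j|\le C\delta$ on $\Omega$ and $h_j$ is bounded. We also have

$$\|\Gamma_{j+1}-\Gamma_j\|+a_j\|\Gamma_j\|\le C\big(a_j-a_{j+1}+a_j^2\psi_{j+1}^\rho\big).$$

Since $\sum_ja_j^2\psi_{j+1}^\rho\le a_t/\rho$, we obtain

$$\mathbb E\,\|(g_kh_k\mathbf d_k)_k\|_z\le C\big(\delta\sqrt{a_t}+a_t\big),\qquad z\in\{\rho,\lambda\}.\tag{8}$$

**Linearization.** The map $\Psi$ is $C^1$ near $(Q^*,\mu^*)$. At that point, $\partial_Q\Psi=H$ and $\partial_\nu\Psi=0$, because $TQ^*=Q^*$. By (7), on $G$,

$$\big|\Psi(Q_k,\nu_k)-\Psi(Q_k',\nu_k')-H\Delta_k\big|\le\epsilon\Big(\max_{t\le j\le k}|\Delta_j|+|U_k|\Big),$$

where $\epsilon=\epsilon(\delta)\to0$ as $\delta\to0$. Split this remainder as $f_k+\tilde f_k$, with $|f_k|\le\epsilon\max_{j\le k}|\Delta_j|$ and $|\tilde f_k|\le\epsilon|U_k|$. By (5), Lemma 2 applies on $G$ with $w=\mathbf n+\mathbf s$, where

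$$\mathbf n_k=g_k\mathbf e_k\xi_{k+1}-g_k'\mathbf e_k'\xi_{k+1}',\qquad \mathbf s_k=g_kh_k\mathbf d_k-g_k'h_k'\mathbf d_k'+\tilde f_k .$$

Define $M=\sum_{k\ge t}a_k\psi_{k+1}^\lambda\ell^\top\mathbf n_k$. On $G$, the lemma gives

$$|M|\le C\epsilon\big(\|\mathbf n\|_\rho+\|\mathbf s\|_\rho\big)+C\|\mathbf s\|_\lambda .$$

Doob's inequality gives $\mathbb E\|\mathbf n\|_\rho\le C\sqrt{a_t}$. Together with (7) and (8), this implies

$$\mathbb E\big[|M|\mathbf 1_G\big]\le C\big(\epsilon+\delta+\sqrt{a_t}\big)\sqrt{a_t}.\tag{9}$$

**The noise cannot be this small.** Given the past, $\xi_{k+1}$ has variance at least $\frac12\gamma^2p_0(\max Q_k-\min Q_k)^2$. This is bounded below near $Q^*$, because $Q^*$ is not constant.

Choose a pair $x$ with $\ell(x)\ne0$. For $k>t$, the event $\{X_k=x,\ |Q_k-Q^*|\le\delta\}$ has probability at least $p_0-\delta^2\ge p_0/2$. The two terms of $\mathbf n_k$ are independent and centered, and $g_k\ge1$. Hence $\mathbb E|\ell^\top\mathbf n_k|^2\ge c_2>0$ for $k>t$.

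For $t<k\le t+\lceil(t+1)^\kappa\rceil$, we have $a_k\ge a_t/2$ and $|\psi_{k+1}^\lambda|\ge e^{-3|\lambda|}$. There are at least $c/a_t$ such indices. Orthogonality of martingale increments therefore gives $\mathbb E|M|^2\ge c_3a_t$. Since $\mathbf n_k$ is bounded, Burkholder's inequality gives

$$\mathbb E|M|^4\le C\Big(\sum_{k\ge t}a_k^2|\psi_{k+1}^\lambda|^2\Big)^2\le Ca_t^2 .$$

By the Paley–Zygmund inequality, $\mathbb P(|M|^2\ge c_3a_t/2)\ge c_4>0$. Combining this with (9) and Markov's inequality yields

$$c_4\le2\delta^2+C\big(\epsilon(\delta)+\delta+\sqrt{a_t}\big).$$

This is false for small $\delta$ and large $t$. Thus (4) holds, and Theorem 2 follows. ∎

## E THE COMPUTATIONAL THRESHOLD

**Proof of Theorem 3(1).** Let $\bar Q=R/(1-\gamma)$. We may assume $\varepsilon<\bar Q$, since otherwise $Q=0$ is a solution. Put $\delta=\varepsilon/(2\bar Q)$. The map $(1-\delta)T$ is a $(1-\delta)$-contraction that preserves the cube of radius $\bar Q$. Its $j$-th iterate from zero satisfies

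$$\|TQ-Q\|_\infty\le\delta\bar Q+(1-\delta)^j\bar Q .$$

This is at most $\varepsilon$ for $j\ge\delta^{-1}\log(1/\delta)$. ∎

**Proof of Theorem 3(2).** We reduce from Pure-Circuit, which is PPAD-complete [21]. An instance consists of nodes and gates, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that the following conditions hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Assign to each node $v$ an affine form $A_v$ in variables $(x_u)$. For the output of a NOR gate with inputs $u,u'$, take $A_v=-(x_u+x_{u'}+1)$. For the two outputs of a PURIFY gate with input $u$, take $x_u+\frac12$ and $x_u-\frac12$.

Put $R=2\|q^*\|_\infty+y_*+1$ and $\bar Q=R/(1-\gamma)$. Choose a rational $\eta$ with $0<\eta\le y_*/(2\bar Q+y_*)$, so that $\eta<\frac12$. Iterates of $\varphi$ starting in $(0,y_*)$ increase to $y_*$. We can therefore fix $k$ with $\varphi^{\circ k}(0.4\,\eta y_*)\ge0.95\,y_*$.

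In the network of Proposition 2, give each node $v$ a chain of $k$ units. Let $x_v$ be the value of its last unit divided by $y_*$. The first unit has input $\eta y_*A_v$, and each later unit has its predecessor as input. Choose $\bar w$ rational, so that the transition probabilities are rational. The rewards come from a fixed finite set, and we round them to rationals with error at most $\varepsilon\le\frac12$. The construction takes polynomial time.

Let $Q$ be an $\varepsilon$-solution of the rounded instance. It is a $2\varepsilon$-solution of the unrounded one, so $\|Q\|_\infty\le\bar Q$. Consequently $|y_i(Q)|\le\bar Q$ and $|\eta y_*A_v|\le y_*$. Both $B$ and $\varphi$ are Lipschitz on bounded sets. Applying (2) along a chain gives

$$\big|x_v-\varphi^{\circ k}(\eta y_*A_v)/y_*\big|\le C\varepsilon,$$

where $C$ does not depend on the instance. Fix $\varepsilon$ with $C\varepsilon\le0.05$. Then

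$$|x_v|\le1.05,\qquad A_v\ge0.4\ \Rightarrow\ x_v\ge0.9,\qquad A_v\le-0.4\ \Rightarrow\ x_v\le-0.9 .$$

Compute rational estimates $\hat x_v$ with $|\hat x_v-x_v|\le0.01$. A fixed finite table of approximate values of $B$ suffices for this. By increasing $k$ and then decreasing $\varepsilon$, we may strengthen the last two implications to

$$\pm A_v\ge0.3\ \Rightarrow\ \pm x_v\ge0.91 .$$

Decode $v$ as $1$ if $\hat x_v\ge0.9$, as $0$ if $\hat x_v\le-0.9$, and as $\bot$ otherwise.

For a NOR gate, two inputs decoded as $0$ give $A_v\ge0.78$, and an input decoded as $1$ gives $A_v\le-0.84$. For a PURIFY gate, one of $x_u\pm\frac12$ always has modulus at least $\frac12$. If the input is decoded as $0$ or $1$, both have the sign of $x_u$ and modulus at least $0.39$. Every gate is therefore satisfied. ∎
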